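\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\vspace{10pt}}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\Dist}{Dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A subpolynomial number of sorted projections embeds point clouds with near-linear distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to present an unordered cloud of $n$ points in $\R^d$ to a learning algorithm is to project it on $D$ directions and sort each projection. The resulting embedding is permutation invariant, and it underlies the sliced Wasserstein distance. In fixed dimension, polylogarithmically many directions are known to make it injective. However, the known polynomial bounds on its distortion need at least of order $n^2$ directions. In this work, we show that few directions are compatible with small distortion. For every fixed $d$ and $\delta>0$, we give an explicit set of $\exp(O((\log\log n)^3))$ directions whose distortion with respect to the $p$-Wasserstein distance is at most $n^{2-1/p+\delta}$. We also prove that any $D$ directions have distortion $\Omega(n/(D\log^2 n))$. Hence, with $n^{o(1)}$ sorted projections, the optimal distortion for the $1$-Wasserstein distance is $n^{1+o(1)}$. In the Euclidean case $p=2$, our bound improves the known distortion from $O(n^2)$ to $n^{3/2+o(1)}$ while reducing the running time from cubic to $n^{1+o(1)}$.
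\end{abstract}

\section{Introduction}

Given two point clouds $X=(x_1,\cdots,x_n)$ and $Y=(y_1,\cdots,y_n)$ in $\R^d$, their distance up to relabeling is the (unnormalized) $p$-Wasserstein distance
\[
W_p(X,Y):=\min_{\sigma\in S_n}\Big(\sum_{i=1}^n\|x_i-y_{\sigma(i)}\|_2^p\Big)^{1/p},\qquad 1\le p\le\infty .
\]
Learning on point clouds, sets and graphs calls for a vector representation that ignores the labels and respects this distance. When $d=1$, sorting is an isometry. When $d\geq2$, one can sort the projections of the cloud on each of $D$ directions and concatenate the results \cite{BHS,RPDB}. This \emph{sorting embedding} costs $O(Dn(d+\log n))$ operations. Its quality is measured by its \emph{distortion}, the ratio of its upper and lower Lipschitz constants.

\bigskip

Dym et al.\ \cite{DWTLB} ask of such a representation that it be cheap, low-dimensional and of small distortion. For the sorting embedding, these goals have been reached only separately. Almost every choice of $O(d\log n\log\log n)$ directions is injective \cite{MPS,HS,LS}, but the proofs rest on the non-vanishing of certain polynomials and give no polynomial bound on the distortion. Distortion $O(n^2)$ is available when $D$ is of order $n^2$ or larger \cite{DWTLB}. With so many directions, some direction is far from orthogonal to all of the $n^2$ differences $x_i-y_j$. With few directions this fails, because the clouds may be chosen after the directions.

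\bigskip

In this work, we determine the distortion that can be achieved with $n^{o(1)}$ directions, that is, in almost linear time, for the $1$-Wasserstein distance. Our directions are the vectors with few nonzero digits in a suitable base. For fixed $d$ and $\delta$ there are $\exp(O((\log\log n)^3))$ of them, and their distortion is at most $n^{2-1/p+\delta}$ (Theorem \ref{thm:main}). Conversely, any $D$ directions have distortion $\Omega(n/(D\log^2n))$ (Theorem \ref{thm:lower}). The exponents agree for $p=1$. For $p>1$ a gap remains, and in particular the exponent for $p=2$ is only confined to $[1,3/2]$.

\bigskip

The upper bound has two ingredients. The first is a projection theorem for finitely many directions: if a weighted point set has dimension below one, then under a typical sparse direction only a small part of the weight can be paired off by coincidences of the projections. The second turns this statement about most of the weight into a matching of all the points. We cover both clouds by balls and record, for each ball, the excess of one cloud over the other. Enlarging the cover by a factor of about $M$ divides the total excess by about $M$, and we repeat until the excess is zero.

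\bigskip

\textbf{Related Works.} Sorted projections were used by \cite{RPDB} to define the sliced Wasserstein distance, and were proposed as invariant features in \cite{BHS}, where injectivity is shown to imply the bi-Lipschitz property. Injectivity with $O(\log n\log\log n)$ directions in the plane is due to \cite{MPS}. It was extended to all dimensions in \cite{LS}, building on \cite{HS}. A quadratic distortion bound in the plane, using all directions, appears in \cite{CCO}. The work closest to ours is \cite{DWTLB}. For $p=2$, it obtains distortion $O(n^2)$ with $D$ of order $dn^2$, and a lower bound $\Omega(\sqrt n)$ for any number of directions. It also shortens the output by a linear sketch, which is applied after all the projections have been sorted. The upper bound of \cite{DWTLB} holds in every dimension, whereas ours is for $d\le(\log_2 n)^{1/3}$.

Our proofs adapt several classical ideas. The covering by dense balls is that of Cartan's lemma \cite{Cartan}, and growing and merging charged balls is familiar from the vortex ball construction \cite{Jerrard,Sandier}. The estimate for nearby pairs is the first moment computation behind Marstrand's projection theorem \cite{Marstrand,Kaufman}. For distant pairs, we follow the Hellinger affinity along a filtration, as in \cite{Kakutani}, and we sample digit positions in the spirit of \cite{NZ}. The lower bound is a discrete and quantitative form of the fact that finitely many projections do not determine a smooth function \cite{SSW}.

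\bigskip

\textbf{Notation.} We write $B(z,r)$ for a closed Euclidean ball, $\mathbf 1$ for the all-ones vector, and $\sort$ for rearrangement in non-decreasing order. Clouds may contain repeated points. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $L:=\lceil\log_2n\rceil$.

\section{Sorted projections}

\begin{definition}\normalfont\textbf{(Sorting embedding and distortion)}
For a finite list $\mathcal D$ of vectors in $\R^d$, let
\[
\beta_{\mathcal D}(X):=\big(\sort(\langle a,x_1\rangle,\cdots,\langle a,x_n\rangle)\big)_{a\in\mathcal D}\in\R^{n|\mathcal D|}.
\]
The distortion $\Dist_p(\mathcal D)$ is the supremum divided by the infimum of the ratios
\begin{equation}\label{eq:ratio}
\|\beta_{\mathcal D}(X)-\beta_{\mathcal D}(Y)\|_p\,/\,W_p(X,Y)
\end{equation}
over all pairs of $n$-point clouds with $W_p(X,Y)>0$. It is infinite if the infimum is zero.
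\end{definition}

On the line, the monotone matching is optimal for every $p\ge 1$. Hence
\begin{equation}\label{eq:upperlip}
\|\beta_{\mathcal D}(X)-\beta_{\mathcal D}(Y)\|_p\le|\mathcal D|^{1/p}\max_{a\in\mathcal D}\|a\|_2\cdot W_p(X,Y),
\end{equation}
and the difficulty lies in the lower Lipschitz constant. The following assumption is in force for all the statements of Sections 2 and 3.

\begin{assumption}\label{ass:size}
We have $\delta\in(0,1]$, $2\le d\le(\log_2n)^{1/3}$ and $n\ge n_0(\delta)$, where $n_0(\delta)$ is sufficiently large.
\end{assumption}

\paragraph{Sparse directions.} Let us set
\[
\eps:=\frac{\delta}{22},\quad \gamma:=1-4\eps,\quad M:=\lceil L^{2/\eps}\rceil,\quad T:=\lceil 6d\eps^{-1}\ln M\rceil,\quad \Lambda:=M^T,\quad k:=\lceil 2T(1+\ln L)\rceil .
\]
Then $\gamma\in[1/2,1)$, $M^\eps\ge L^2$, $M\geq L^{44}$ and $2\le T\le L$. We consider directions of the form
\begin{equation}\label{eq:digits}
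a=\mathbf 1+\sum_{i=1}^LM^{-i}g_i,\qquad g_i\in\{0,\cdots,M-1\}^d .
\end{equation}
They all satisfy $1\le\|a\|_2\le2\sqrt d$. Our set of directions is
\[
\A:=\{a\text{ of the form (\ref{eq:digits}) with at most $k$ nonzero digits }g_i\}.
\]
To analyze $\A$, we use a \emph{random direction} $a$ of the form (\ref{eq:digits}) with independent digits. With probability $q_i:=\min\{1,T/i\}$ the digit $g_i$ is drawn uniformly from $\{0,\cdots,M-1\}^d$, and otherwise it is zero.

\begin{lemma}\label{lem:basic}
We have $|\A|\le\exp(Cd^2\delta^{-3}(\ln\ln n)^3)$ and $\Prob[a\in\A]\ge1/2$. Moreover, for all $z\neq0$ and $h>0$,
\begin{equation}\label{eq:smallball}
\Prob\big[|\langle a,z\rangle|\le h\big]\le\frac{2\sqrt d\,h}{\|z\|_2}+\frac1\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
We have $|\A|\le(LM^d)^k$, $\ln M\le C\eps^{-1}\ln L$ and $k\le Cd\eps^{-2}(\ln L)^2$, which gives the first claim. The expected number of nonzero digits is at most $\sum_iq_i\le k/2$, so the second claim follows from Markov's inequality. Finally, some coordinate of $z$ has absolute value at least $\|z\|_2/\sqrt d$. The first $T$ digits are always uniform. Given the later digits and the other coordinates, the corresponding coordinate of $a$ is therefore uniform on a progression of $\Lambda$ terms with step $1/\Lambda$. This proves (\ref{eq:smallball}).
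\end{proof}

\section{A theory for sorting along sparse directions}

\subsection{Collisions under projection}

A \emph{weighted configuration} consists of a finite index set $I$, points $z_u\in\R^d$ and weights $w_u>0$ for $u\in I$. For $J\subset I$ and $\rho\ge0$, we write
\[
\nu(J):=\sum_{u\in J}w_u,\qquad \nu(u,\rho):=\nu(\{v\in I:\|z_v-z_u\|_2\le\rho\}).
\]

\begin{definition}\normalfont\textbf{(Thin pair)}
A pair $(u,v)\in I\times I$ is \emph{thin} if $\max\{\nu(u,\rho),\nu(v,\rho)\}\le\rho^\gamma/M$ for every $\rho\ge\|z_u-z_v\|_2$. In particular, this forces $z_u\ne z_v$.
\end{definition}

\begin{definition}\normalfont\textbf{(Collision plan)}
A \emph{collision plan of width $h$} assigns to each $a$ of the form (\ref{eq:digits}) a symmetric matrix $\kappa_a:I\times I\to[0,\infty)$ such that, for all $u,v\in I$,
\begin{itemize}
\item[(C1)] $\sum_{v'\in I}\kappa_a(u,v')\le w_u$,
\item[(C2)] $\kappa_a(u,v)\le w_uw_v$,
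\item[(C3)] $\kappa_a(u,v)=0$ unless $|\langle a,z_u-z_v\rangle|\le h$.
\end{itemize}
We write $\kappa_a(A,B):=\sum_{u\in A,v\in B}\kappa_a(u,v)$.
\end{definition}

Thus $\kappa_a$ is a fractional matching between points whose projections nearly coincide. It may depend on $a$ in any way, while the configuration is fixed. The following projection theorem is the basis of our analysis.

\begin{theorem}[Few collisions]\label{thm:collisions}
Consider a weighted configuration with $\nu(I)\le6n$ and $w_u\ge1/(6n)$ for all $u$. Every collision plan of width $16\sqrt d$ that is supported on thin pairs satisfies
\[
\E\,\kappa_a(I,I)\le\frac{Cd}{\eps M}\,\nu(I).
\]
\end{theorem}

Inequality (\ref{eq:smallball}) alone cannot prove this. It stops improving at distance $\Lambda$, while the weight within distance $\rho$ of a point may keep growing like $\rho^\gamma$. The next lemma handles the larger distances.

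\begin{lemma}[Two cells]\label{lem:cells}
Let $\ell$ be an integer with $T\le\ell\le L$. In a weighted configuration, let $A,B\subset I$ be disjoint sets such that
\begin{itemize}
\item the point sets $\{z_u\}_{u\in A}$ and $\{z_v\}_{v\in B}$ have diameter at most $\sqrt d/M$,
\item $1\le\|z_{v_0}-z_{u_0}\|_2\le2$ for some $u_0\in A$ and $v_0\in B$,
\item $\nu(A)\le M^{\gamma\ell+1}$.
\end{itemize}
Then every collision plan of width $16\sqrt d\,M^{-\ell}$ satisfies $\E\,\kappa_a(A,B)\le3M^{-3d}(\nu(A)+\nu(B))$.
\end{lemma}

Complete proofs of Lemma \ref{lem:cells} and Theorem \ref{thm:collisions} are in the appendix.

\paragraph{Sketch of the Proof of Lemma \ref{lem:cells}:} We reveal the digits of $a$ one at a time. At step $i$ we cut $A\cup B$ into slabs of width about $M^{-i}$. The new digit barely moves the points of $A$ relative to each other, but it shifts $B$ relative to $A$. If the weight of $A$ in a slab is concentrated on few of its sub-slabs, a uniform digit moves most of $B$ away from them, and the overlap drops by a constant factor. Otherwise, the weight of $A$ per slab drops by almost a factor of $M$. Since $\gamma<1$, the second case cannot occur at nearly all steps unless the final slabs are very light, and light slabs are controlled by (C2). So the first case occurs at a positive fraction of the steps, and the uniform digits fall on of order $\eps T$ of these.

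\subsection{Distortion}

Let us fix two clouds $X$ and $Y$, and regard their points as $2n$ distinct labeled objects.

\begin{definition}\normalfont\textbf{(Balanced cover)}
A \emph{cover} is a partition of the $2n$ points into nonempty groups $\{P_u\}_{u\in I}$, together with balls $B(z_u,r_u)$, $r_u>0$, containing the points of $P_u$. The \emph{charge} $c_u$ is the number of points of $X$ in $P_u$ minus the number of points of $Y$ in $P_u$. The \emph{content} and the \emph{excess} of the cover are
\[
H:=\sum_{u\in I}r_u^\gamma,\qquad V:=\sum_{u\in I}|c_u| .
\]
The map $\langle a,\cdot\rangle$ sends each ball to an interval. An \emph{$a$-component} is the set of all indices whose intervals lie in one connected component of the union of these intervals. The cover is \emph{balanced} if $\sum_{u\in J}c_u=0$ for every $a\in\A$ and every $a$-component $J$.
\end{definition}

A \emph{coarsening} of a cover is a cover whose groups are unions of the old groups, and in which each new ball contains the balls of its old groups. A coarsening of a balanced cover is balanced, because the old indices belonging to a new $a$-component form a union of old $a$-components.

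\paragraph{An overview of the main results.} If $\beta_\A(X)$ is close to $\beta_\A(Y)$, small balls around the individual points form a balanced cover, with excess $2n$. If a cover has excess zero, the clouds can be matched inside its balls. Proposition \ref{prop:step} moves from the first situation towards the second while keeping the product of the excess and the content nearly constant. Theorem \ref{thm:main} follows by iteration.

\begin{proposition}[Trading content for excess]\label{prop:step}
Every balanced cover with content $H$ and excess $V>0$ has a coarsening with content $H'\le M^{1+\eps}H$ and excess $V'\le M^{-(1-\eps)}V$.
\end{proposition}

\begin{proof}
We give the center $z_u$ the weight
\[
w_u:=r_u^\gamma+\frac{H|c_u|}{V}+\frac H{2n},
\]
so that $\nu(I)\le3H$, and we enlarge its ball to $B(z_u,w_u^{1/\gamma})$. The enlarged cover is balanced. All $a$-components below refer to it.

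\bigskip
We first construct the coarsening. Let $\rho_u$ be the largest $\rho$ with $\rho^\gamma\le M\nu(u,\rho)$. It exists because $\nu(u,\cdot)$ is bounded and non-decreasing, and it satisfies $\rho_u\ge w_u^{1/\gamma}$. By greedy selection in order of decreasing radius, we find $I_0\subset I$ such that the balls $B(z_u,\rho_u)$, $u\in I_0$, are disjoint, and every $B(z_v,\rho_v)$, $v\in I$, lies in some $B(z_u,3\rho_u)$ with $u\in I_0$. By disjointness,
\[
\sum_{u\in I_0}(3\rho_u)^\gamma\le3M\sum_{u\in I_0}\nu(u,\rho_u)\le9MH .
\]
Starting from these tripled balls, we repeatedly replace two intersecting balls of radii $R$ and $R'$ by a ball of radius $R+R'$ containing both. Since $(R+R')^\gamma\le R^\gamma+R'^\gamma$, we end with disjoint balls of content $H'\le9MH\le M^{1+\eps}H$.

Each $B(z_u,\rho_u)$ lies in exactly one final ball. Write $u\sim v$ if the final balls of $u$ and $v$ agree, and merge the groups in each equivalence class. This is our coarsening. If $u\not\sim v$, then $\|z_u-z_v\|_2>\max\{\rho_u,\rho_v\}$, so $(u,v)$ is thin by the maximality of $\rho_u$ and $\rho_v$.

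\bigskip
Next, we bound $V'$. Fix $a\in\A$. For each $a$-component $J$, let $S_J$ be an equivalence class $S$ that maximizes $\nu(J\cap S)$. Since $J$ has total charge zero and $|c_u|\le Vw_u/H$,
\[
\sum_S\Big|\sum_{u\in J\cap S}c_u\Big|\le2\sum_{u\in J\setminus S_J}|c_u|\le\frac{2V}H\,\nu(J\setminus S_J).
\]
For every $u\in J$, the choice of $S_J$ gives $\nu(J\setminus S_J)\le\nu(\{v\in J:v\not\sim u\})$. We average this inequality with the weights $w_u/\nu(J)$ and sum over $J$ to obtain
\begin{equation}\label{eq:excess}
V'\le\frac{2V}H\sum_J\ \sum_{u,v\in J,\ u\not\sim v}\frac{w_uw_v}{\nu(J)}\qquad\text{for every }a\in\A .
\end{equation}

Each $\nu(J)$ lies in $[\lambda,2\lambda)$ for exactly one of the values $\lambda=2^jH/(2n)$, $0\le j\le\log_2(6n)$. There are at most $2L$ such values. For each of them, let
\[
\kappa^\lambda_a(u,v):=\frac{w_uw_v}{\lambda\,\nu(J)}
\]
if $a\in\A$, $u\not\sim v$, and $u,v$ lie in a common $a$-component $J$ with $\nu(J)\in[\lambda,2\lambda)$. In all other cases, let $\kappa_a^\lambda(u,v):=0$. In the first case, the intervals of $J$ have a connected union, so
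\[
|\langle a,z_u-z_v\rangle|\le2\|a\|_2\sum_{u'\in J}w_{u'}^{1/\gamma}\le4\sqrt d\,\nu(J)^{1/\gamma}\le16\sqrt d\,\lambda^{1/\gamma}.
\]
Therefore $\kappa^\lambda$ is a collision plan of width $16\sqrt d$ for the rescaled configuration with points $z_u/\lambda^{1/\gamma}$ and weights $w_u/\lambda$. This rescaling preserves thin pairs. The new weights are at least $1/(6n)$, and their sum is at most $6n$. Theorem \ref{thm:collisions} gives $\lambda\,\E\,\kappa_a^\lambda(I,I)\le CdH/(\eps M)$. Since (\ref{eq:excess}) applies to the random direction with probability at least $1/2$, we conclude that
\[
V'\le\frac{4V}H\sum_\lambda\lambda\,\E\,\kappa^\lambda_a(I,I)\le\frac{CdL}{\eps M}\,V\le\frac{L^2}MV\le M^{-(1-\eps)}V ,
\]
where the third inequality uses Assumption \ref{ass:size}.
\end{proof}

\begin{theorem}[Distortion of sparse directions]\label{thm:main}
Under Assumption \ref{ass:size}, the set $\A$ has at most $\exp(Cd^2\delta^{-3}(\ln\ln n)^3)$ elements. (i) For all $n$-point clouds $X,Y$ in $\R^d$,
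\[
W_1(X,Y)\le n^{1+21\eps}\,\|\beta_\A(X)-\beta_\A(Y)\|_1 .
\]
(ii) For all $1\le p\le\infty$, we have $\Dist_p(\A)\le n^{2-1/p+\delta}$.
\end{theorem}

\begin{proof}
The size bound is in Lemma \ref{lem:basic}. To prove (i), take any $s>\|\beta_\A(X)-\beta_\A(Y)\|_1$. For $a\in\A$, let $\sigma_a\in S_n$ match the projections of $X$ and $Y$ in sorted order. We start with the cover by singletons in which the ball centered at $y_i$ has radius $s/n$, and the ball centered at $x_i$ has radius
\[
\frac sn+\sum_{a\in\A}|\langle a,x_i-y_{\sigma_a(i)}\rangle| .
\]
Since $\|a\|_2\ge1$, the intervals of $x_i$ and $y_{\sigma_a(i)}$ in direction $a$ intersect. Thus every $a$-component is a union of matched pairs, and the cover is balanced. Its excess is $V_0=2n$. Its radii sum to at most $3s$, so by concavity its content satisfies $H_0\le(2n)^{1-\gamma}(3s)^\gamma$.

We apply Proposition \ref{prop:step} repeatedly, obtaining balanced covers with contents $H_t$ and excesses $V_t$. The $V_t$ are integers, so there is a first $t^*$ with $V_{t^*}=0$. Using $1/\gamma\le1+8\eps$ and $(1+\eps)/\gamma\le1+10\eps$, we have for $t<t^*$
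\[
1\le V_t\le2n\,M^{-(1-\eps)t},\qquad H_{t+1}^{1/\gamma}\le3s\,(2n)^{8\eps}M^{(1+10\eps)(t+1)} .
\]
The first pair of inequalities gives $t^*\le2L$ and $M^{11\eps t}\le(2n)^{12\eps}$. Hence
\begin{equation}\label{eq:round}
V_t\,H_{t+1}^{1/\gamma}\le3s\,M^2(2n)^{1+8\eps}M^{11\eps t}\le3s\,M^2(2n)^{1+20\eps}.
\end{equation}

We now build a matching along this sequence of covers. After each coarsening, inside each group, we match unmatched points of $X$ with unmatched points of $Y$ for as long as possible. A group of charge $c$ is then left with $|c|$ unmatched points, so the matching is perfect at time $t^*$. In passing from $t$ to $t+1$ we create at most $V_t/2$ pairs, each inside a ball of radius at most $H_{t+1}^{1/\gamma}$. By (\ref{eq:round}) and Assumption \ref{ass:size},
\[
W_1(X,Y)\le\sum_{t<t^*}V_tH_{t+1}^{1/\gamma}\le6LM^2(2n)^{1+20\eps}s\le n^{1+21\eps}s .
\]
Letting $s$ decrease to $\|\beta_\A(X)-\beta_\A(Y)\|_1$ proves (i).

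\bigskip
For part (ii), write $D=|\A|$. Part (i), the inequality $W_p\le W_1$ and H\"older's inequality give
\[
W_p(X,Y)\le n^{1+21\eps}(nD)^{1-1/p}\|\beta_\A(X)-\beta_\A(Y)\|_p .
\]
Together with (\ref{eq:upperlip}), this yields $\Dist_p(\A)\le2\sqrt d\,D\,n^{2-1/p+21\eps}$. Finally, $\ln D\le C\delta^{-3}(\ln n)^{2/3}(\ln\ln n)^3$, so $2\sqrt d\,D\le n^\eps$ for $n\ge n_0(\delta)$.
\end{proof}

\textbf{Learning invariant functions.} Suppose that a real function $f$ of point clouds is $1$-Lipschitz for $W_1$. By Theorem \ref{thm:main}(i), we have $f=F\circ\beta_\A$, where
\[
F(b):=\inf_X\big\{f(X)+n^{1+\delta}\|b-\beta_\A(X)\|_1\big\}
\]
is $n^{1+\delta}$-Lipschitz for the $\ell_1$-norm. Thus every Lipschitz invariant target is a Lipschitz function, with a near-linear constant, of fixed features that take $n^{1+o(1)}$ operations to compute.

\section{Lower bound on the distortion}

The next result applies to arbitrary directions, and it does not need Assumption \ref{ass:size}.

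\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge4$ and $1\le p\le\infty$. Every list $\mathcal D$ of $D$ vectors in $\R^d$ satisfies
\[
\Dist_p(\mathcal D)\ge\frac{n}{192\,D\,\lceil\log_2n\rceil^2}.
\]
\end{theorem}

The proof is in the appendix. It places the two clouds on alternating parallel lines with binomial weights, so that each projection of their difference is a high-order finite difference of a smooth function. For $D=o(\sqrt n/\log^2n)$, the bound exceeds the $\Omega(\sqrt n)$ bound of \cite{DWTLB}.

\begin{corollary}\label{cor:tight}
Fix $d\ge2$, and let $D=D(n)$ satisfy $\ln D/(\ln\ln n)^3\to\infty$ and $\ln D/\ln n\to0$. Then
\[
\inf_{|\mathcal D|\le D}\Dist_1(\mathcal D)=n^{1+o(1)},\qquad\text{and}\qquad n^{1-o(1)}\le\inf_{|\mathcal D|\le D}\Dist_p(\mathcal D)\le n^{2-1/p+o(1)}\quad\text{for }p>1 .
\]
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}. For each fixed $\delta$, the set $\A$ has at most $D(n)$ elements once $n$ is large, so the upper bounds follow from Theorem \ref{thm:main}(ii).
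\end{proof}

\begin{remark}\normalfont
Our upper bound is asymptotic. The threshold $n_0(\delta)$ given by the proof is very large, and we make no claim for clouds of practical size. Besides the exponent for $p>1$, we leave open whether polylogarithmically many directions can give polynomial distortion.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BHS} R. Balan, N. Haghani, and M. Singh. Permutation-invariant representations with applications to graph deep learning. \emph{Applied and Computational Harmonic Analysis}, 2025.
\bibitem{CCO} M. Carri\`ere, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. \emph{ICML}, 2017.
\bibitem{Cartan} H. Cartan. Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications. \emph{Annales scientifiques de l'\'ENS} 45, 1928.
\bibitem{DWTLB} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
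\bibitem{HS} I. M. Hair and A. Sahai. List recovery for random low-rate linear codes. arXiv:2605.30101, 2026.
\bibitem{Jerrard} R. L. Jerrard. Lower bounds for generalized Ginzburg--Landau functionals. \emph{SIAM Journal on Mathematical Analysis} 30, 1999.
\bibitem{Kakutani} S. Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics} 49, 1948.
\bibitem{Kaufman} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika} 15, 1968.
\bibitem{LS} C. G. Lester and R. H. S{\o}rensen. How many sorted projections determine any $n$ points in $\R^k$? arXiv:2611.06470, 2026.
\bibitem{Marstrand} J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. \emph{Proceedings of the London Mathematical Society} (3) 4, 1954.
\bibitem{MPS} J. Matou\v{s}ek, A. P\v{r}\'{\i}v\v{e}tiv\'y, and P. \v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM Journal on Discrete Mathematics} 22, 2008.
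\bibitem{NZ} N. Nisan and D. Zuckerman. Randomness is linear in space. \emph{Journal of Computer and System Sciences} 52, 1996.
\bibitem{RPDB} J. Rabin, G. Peyr\'e, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. \emph{SSVM}, 2011.
\bibitem{Sandier} E. Sandier. Lower bounds for the energy of unit vector fields and applications. \emph{Journal of Functional Analysis} 152, 1998.
\bibitem{SSW} K. T. Smith, D. C. Solmon, and S. L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bulletin of the AMS} 83, 1977.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bfseries SUPPLEMENTARY MATERIALS}\end{center}

\section{Additional proofs}

\subsection*{Proof of Lemma \ref{lem:cells}}
\begin{proof}
\emph{Nested partitions.} Let $z:=z_{v_0}-z_{u_0}$. For $u\in A$ and $v\in B$, we have $\|z_v-z_u-z\|_2\le2\sqrt d/M$, and hence $\|z_v-z_u\|_2\le3$. Let $a_i:=\mathbf 1+\sum_{j\le i}M^{-j}g_j$, so that $\|a-a_i\|_2\le\sqrt d\,M^{-i}$. For $1\le i\le\ell$, define
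\[
\phi_i(u):=\langle a_{i-1},z_u\rangle\quad(u\in A),\qquad \phi_i(v):=\langle a_{i-1},z_v\rangle+M^{-i}\langle g_i,z\rangle\quad(v\in B).
\]
On $A$, the function $\phi_i$ does not depend on $g_i$. We have
\[
\phi_i(v)-\phi_i(u)=\langle a,z_v-z_u\rangle-\langle a-a_i,z_v-z_u\rangle-M^{-i}\langle g_i,z_v-z_u-z\rangle .
\]
Since $\|g_i\|_2\le\sqrt d\,M$, condition (C3) shows that whenever $\kappa_a(u,v)>0$,
\begin{equation}\label{eq:close}
|\phi_i(v)-\phi_i(u)|\le(16\sqrt d+3\sqrt d+2d)M^{-i}\le21d\,M^{-i}.
\end{equation}

Let $\mathcal G_i$ be a partition of $\R$ into half-open intervals of length $42dLM^{-i}$, with a uniformly random shift. The shifts are independent of each other and of $a$. Let $\mathcal P_0:=\{A\cup B\}$. We obtain $\mathcal P_i$ by splitting each part of $\mathcal P_{i-1}$ according to the interval of $\mathcal G_i$ that contains the value of $\phi_i$. For fixed $a$, by (\ref{eq:close}), a pair with $\kappa_a(u,v)>0$ is separated by $\mathcal G_i$ with probability at most $1/(2L)$. So it lies in a single part of $\mathcal P_\ell$ with probability at least $1/2$. Therefore
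\begin{equation}\label{eq:parts}
\E\,\kappa_a(A,B)\le2\,\E\sum_{Q\in\mathcal P_\ell}\kappa_a(Q\cap A,Q\cap B).
\end{equation}
Write $\nu_A(Q):=\nu(Q\cap A)$ and $\nu_B(Q):=\nu(Q\cap B)$. By (C1) and symmetry, each term of this sum is at most $\min\{\nu_A(Q),\nu_B(Q)\}$. Together with (C2), this gives
\begin{equation}\label{eq:twobounds}
\kappa_a(Q\cap A,Q\cap B)\le\min\Big\{\nu_A(Q)\nu_B(Q),\ \sqrt{\nu_A(Q)\nu_B(Q)}\Big\}.
\end{equation}

\bigskip
\emph{A supermartingale.} Call a part $Q'\in\mathcal P_i$ \emph{large} if $\nu_A(Q')\ge M^{-(1-\eps)}\nu_A(Q)$, where $Q\in\mathcal P_{i-1}$ contains $Q'$. For $Q\in\mathcal P_i$, let $f_i(Q)$ be the sum of $q_j/4$ over those $1\le j\le i$ for which the part of $\mathcal P_j$ containing $Q$ is large. Set
\[
Z_i:=\sum_{Q\in\mathcal P_i}e^{f_i(Q)}\sqrt{\nu_A(Q)\nu_B(Q)} .
\]
We claim that $\E Z_i\le\E Z_{i-1}$.

Condition on $g_1,\cdots,g_{i-1}$ and on all the shifts, and fix $Q\in\mathcal P_{i-1}$. We may assume that $\nu_A(Q)\nu_B(Q)>0$, since otherwise neither $Q$ nor its sub-parts contribute. For $G\in\mathcal G_i$, let $x_G$ and $y_G$ be the fractions of $\nu_A(Q)$ and $\nu_B(Q)$, respectively, that $\phi_i$ sends into $G$. The numbers $x_G$ do not depend on $g_i$. Let
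\[
\mathcal L:=\{G:x_G\ge M^{-(1-\eps)}\},\qquad x:=\sum_{G\in\mathcal L}x_G,\qquad y:=\sum_{G\in\mathcal L}y_G ,
\]
so that $|\mathcal L|\le xM^{1-\eps}$. Writing $q=q_i$, the contribution of the sub-parts of $Q$ to $Z_i$ equals the contribution of $Q$ to $Z_{i-1}$ multiplied by
\[
R:=\sum_{G\notin\mathcal L}\sqrt{x_Gy_G}+e^{q/4}\sum_{G\in\mathcal L}\sqrt{x_Gy_G}.
\]
For any value of $g_i$, the Cauchy--Schwarz inequality and the bound $e^{q/2}-1\le2q/3$ on $[0,1]$ give
\[
R\le\sqrt{1-x+xe^{q/2}}\le1+qx/3 .
\]
Now suppose that $g_i$ is drawn uniformly. Some coordinate of $z$ has absolute value at least $1/\sqrt d$. Varying the corresponding coordinate of $g_i$ shows that, for each $v\in B$ and each $G$,
\[
\Prob[\phi_i(v)\in G]\le\frac{42d^{3/2}L+1}M\le\frac{43d^{3/2}L}M .
\]
Hence $\E y\le43d^{3/2}LM^{-\eps}x\le43d^{3/2}x/L\le x/100$ by Assumption \ref{ass:size}. Applying the Cauchy--Schwarz inequality to each of the two sums in $R$, and then Jensen's inequality, we get in this case
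\[
\E R\le\sqrt{1-x}+e^{1/4}\sqrt{x\,\E y}\le1-\frac x2+\frac{e^{1/4}x}{10}\le1-\frac x3 .
\]
The digit is drawn uniformly with probability $q$. Overall, therefore,
\[
\E R\le(1-q)(1+qx/3)+q(1-x/3)\le1 .
\]
This proves the claim, and so $\E Z_\ell\le Z_0=\sqrt{\nu(A)\nu(B)}$.

\bigskip
\emph{Conclusion.} By the first bound in (\ref{eq:twobounds}), the parts $Q\in\mathcal P_\ell$ with $\nu_A(Q)\le M^{1-\eps\ell}$ contribute at most $M^{1-\eps T}\nu(B)\le M^{-3d}\nu(B)$ to the sum in (\ref{eq:parts}).

Consider a part with $\nu_A(Q)>M^{1-\eps\ell}$. Let $t$ be the number of steps $1\le j\le\ell$ at which the part of $\mathcal P_j$ containing $Q$ is not large. Then
\[
M^{1-\eps\ell}<\nu_A(Q)\le M^{-(1-\eps)t}\nu(A)\le M^{(1-4\eps)\ell+1-(1-\eps)t},
\]
so $t\le\frac{1-3\eps}{1-\eps}\ell\le(1-2\eps)\ell$. At least $2\eps\ell$ steps are thus large. Since $q_j\ge T/\ell$ for all $j\le\ell$, we obtain $f_\ell(Q)\ge\eps T/2\ge3d\ln M$. By the second bound in (\ref{eq:twobounds}), these parts contribute at most $M^{-3d}Z_\ell$. Altogether,
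\[
\E\,\kappa_a(A,B)\le2M^{-3d}\Big(\nu(B)+\sqrt{\nu(A)\nu(B)}\Big)\le3M^{-3d}(\nu(A)+\nu(B)).
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:collisions}}
\begin{proof}
\emph{Nearby pairs.} If $0<\|z_u-z_v\|_2<\Lambda$, then (\ref{eq:smallball}), (C2) and (C3) give
\[
\E\,\kappa_a(u,v)\le w_uw_v\min\{1,33d/\|z_u-z_v\|_2\}.
\]
Fix $u$ and $j\in\mathbb Z$. The indices $v$ such that $(u,v)$ is thin and $2^j\le\|z_u-z_v\|_2<2^{j+1}$ have total weight at most $2^{(j+1)\gamma}/M$. So the pairs at distance less than $\Lambda$ contribute at most
\begin{equation}\label{eq:near}
\frac{66d\,\nu(I)}M\Big(\sum_{j<0}2^{j/2}+\sum_{j\ge0}2^{-4\eps j}\Big)\le\frac{Cd}{\eps M}\nu(I).
\end{equation}

\bigskip
\emph{Active scales.} Every other pair has a unique \emph{scale} $\rho=2^j\Lambda$, $j\ge0$, with $\rho\le\|z_u-z_v\|_2<2\rho$. Call $u$ \emph{active} at $\rho$ if
\[
\nu(u,5\rho)\ge2\,\nu(u,\rho/\Lambda).
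\]
Let $m:=\lceil\log_2(5\Lambda)\rceil$. If $u$ is active at $2^j\Lambda$, then $\nu(u,2^{j+m})\ge2\nu(u,2^j)$. Since $\nu(u,\cdot)$ is non-decreasing with values in $[1/(6n),6n]$, this happens for at most $\log_2(36n^2)$ values of $j$ in each residue class modulo $m$. Hence each index is active at no more than $m\log_2(36n^2)\le L^3$ scales. Writing $I_\rho$ for the set of indices active at $\rho$, we have
\begin{equation}\label{eq:active}
\sum_\rho\nu(I_\rho)\le L^3\nu(I).
\end{equation}
We also have the implication
\begin{equation}\label{eq:inactive}
v,v'\notin I_\rho\ \text{ and }\ \|z_v-z_{v'}\|_2\le4\rho\quad\Longrightarrow\quad\|z_v-z_{v'}\|_2\le2\rho/\Lambda .
\end{equation}
Indeed, otherwise the balls of radius $\rho/\Lambda$ around $z_v$ and $z_{v'}$ would be disjoint, and both would lie within distance $5\rho$ of either center. The index with the lighter ball would then be active. In particular, every pair of scale $\rho$ has an endpoint in $I_\rho$.

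\bigskip
\emph{Pairs with one active endpoint.} Fix $\rho$ and $u\in I_\rho$. Consider the indices $v\notin I_\rho$ such that $(u,v)$ has scale $\rho$. If there are any, fix one of them, $v_0$. By (\ref{eq:inactive}), all of their points lie within $2\rho/\Lambda$ of $z_{v_0}$. So if $\kappa_a(u,v)>0$ for one of them, then
\[
|\langle a,z_u-z_{v_0}\rangle|\le16\sqrt d+4\sqrt d\,\rho/\Lambda\le20\sqrt d\,\rho/\Lambda .
\]
By (\ref{eq:smallball}), this has probability at most $41d/\Lambda$. Using (C1), symmetry and (\ref{eq:active}), the pairs with exactly one active endpoint contribute at most
\begin{equation}\label{eq:one}
82d\,L^3\nu(I)/\Lambda\le\nu(I)/M .
\end{equation}

\bigskip
\emph{Pairs with two active endpoints.} Fix $\rho$, and partition $I_\rho$ into cells according to a grid of cubes of side $\rho/M$. Let $(A,B)$ be an ordered pair of cells such that $A\times B$ contains a thin pair $(u_0,v_0)$ of scale $\rho$. Each cube has diameter $\sqrt d\,\rho/M<\rho$, so $A\neq B$ and
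\[
\nu(A)\le\nu(u_0,2\rho)\le(2\rho)^\gamma/M\le\rho^\gamma .
\]
Let $\ell:=\min\{L,\lfloor\log_M\rho\rfloor\}$, which is at least $T$. If $\ell<L$, then $\nu(A)\le\rho^\gamma\le M^{\gamma\ell+1}$. If $\ell=L$, then $\nu(A)\le6n\le M^{\gamma\ell+1}$. We divide all the points by $\rho$ and keep the weights. The width of the plan becomes $16\sqrt d/\rho\le16\sqrt d\,M^{-\ell}$, so Lemma \ref{lem:cells} applies and gives
\[
\E\,\kappa_a(A,B)\le3M^{-3d}(\nu(A)+\nu(B)).
\]
Each cell is paired in this way with at most $(4M+1)^d\le M^{2d}$ other cells. Summing over the pairs of cells and using (\ref{eq:active}), the pairs with two active endpoints contribute at most
\begin{equation}\label{eq:two}
6M^{-d}\sum_\rho\nu(I_\rho)\le6M^{-2}L^3\nu(I)\le\nu(I)/M .
\end{equation}
Adding (\ref{eq:near}), (\ref{eq:one}) and (\ref{eq:two}) completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
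\begin{proof}
We first choose orthonormal vectors $e,e'$ such that
\begin{equation}\label{eq:transversal}
|\langle a,e'\rangle|\le D\,|\langle a,e\rangle|\qquad\text{for all }a\in\mathcal D .
\end{equation}
To do so, rotate an orthonormal pair within its plane by an angle in $[0,\pi)$. Each $a$ excludes a set of angles of measure at most $2\arctan(1/D)<2/D$, so some angle is not excluded. Let $\theta:=\|(\langle a,e\rangle)_{a\in\mathcal D}\|_p$. For the clouds $(0,\cdots,0)$ and $(e,\cdots,e)$, the ratio (\ref{eq:ratio}) equals $\theta$. It suffices to find clouds for which it is at most $192DL^2\theta/n$.

\bigskip
Let $N:=\lfloor n/2\rfloor$ and $b_j:=2^{1-L}\binom Lj$ for $0\le j\le L$. The $b_j$ sum to one over the even $j$, and also over the odd $j$. Choose integers $N_j\ge0$ with $|N_j-Nb_j|\le1$ that sum to $N$ over each parity class. Let $U$ be the uniform probability measure on $[0,2D]$, and let $\Phi$ be the distribution function of the $L$-fold convolution $U^{*L}$. It maps $[0,2LD]$ bijectively onto $[0,1]$. The $j$th \emph{row} consists of the points
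\[
\Phi^{-1}(i/N_j)\,e+j\,e',\qquad i=1,\cdots,N_j .
\]
Let $X$ contain the even rows and $Y$ the odd rows. To both clouds we add the same $n-N$ \emph{filler} points $te$, where $t$ runs over an equally spaced grid from $-LD$ to $3LD$, endpoints included. The spacing of this grid is $h\le16LD/n$.

The function $x\mapsto\operatorname{dist}(\langle e',x\rangle,2\mathbb Z)$ is $1$-Lipschitz. It sums to $0$ over $X$ and to $N$ over $Y$. Hence $W_1(X,Y)\ge N\ge n/3$, and H\"older's inequality gives
\begin{equation}\label{eq:far}
W_p(X,Y)\ge n^{1/p}/3 .
\end{equation}

\bigskip
Now fix $a\in\mathcal D$. If $\langle a,e\rangle=0$, then all projections vanish by (\ref{eq:transversal}). Otherwise, we divide the projections by $\langle a,e\rangle$. A point $te+je'$ is then sent to $t+j\tau$ for some $\tau$ with $|\tau|\le D$, so all values lie in $[-LD,3LD]$. Let $F(t)$ be the number of values from $X$ that are at most $t$, minus the same number for $Y$. The $j$th row has $\lfloor N_j\Phi(t-j\tau)\rfloor$ such values, and the fillers cancel. Therefore
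\[
|F(t)|\le2(L+1)+N\,\Big|\sum_{j=0}^L(-1)^jb_j\Phi(t-j\tau)\Big| .
\]
The last sum is the distribution function of the signed measure $2\big(\tfrac12(U-U_\tau)\big)^{*L}$, where $U_\tau$ is the translate of $U$ by $\tau$. The total variation norm of $\frac12(U-U_\tau)$ is $|\tau|/(2D)\le1/2$, so the sum is at most $2^{1-L}\le2/n$ in absolute value. Thus $|F|\le2L+3\le4L$.

Let $\xi$ and $\eta$ be the $i$th smallest values from $X$ and $Y$, and suppose that $\xi<\eta$; the opposite case is symmetric. If the open interval $(\xi,\eta)$ contains $m$ filler values, then $\eta-\xi\le(m+1)h$, and $F\ge m+1$ just to the left of $\eta$. It follows that $\eta-\xi\le4Lh\le64DL^2/n$.

Undoing the normalization, every entry of $\beta_{\mathcal D}(X)-\beta_{\mathcal D}(Y)$ in the block of $a$ is at most $64DL^2|\langle a,e\rangle|/n$ in absolute value. Hence
\[
\|\beta_{\mathcal D}(X)-\beta_{\mathcal D}(Y)\|_p\le\frac{64DL^2}{n}\,\theta\,n^{1/p},
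\]
and the result follows from (\ref{eq:far}).
\end{proof}

\end{document}
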